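\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\vol}{\mathsf{vol}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}

\title{Parallel Local Flow and Cut Improvement\\ in Nearly Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based methods for local graph clustering improve a given cluster
while reading only a small part of the graph, and they avoid the
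square-root loss in conductance that random walks incur. Shun et
al.\ (2016) parallelized the random-walk methods and left the
flow-based ones open. In this paper, we parallelize the underlying
local flow problem on undirected, unweighted graphs. The input is $N$
units of mass on at most $N$ vertices. Each edge has capacity $c\ge 1$
and each vertex can absorb its degree. For every fixed $\delta>0$, our
randomized algorithm either finds a set that the mass overloads, or
routes the mass while exceeding the edge and vertex capacities by a
factor of at most $1+\eps$. It takes $\Ot(Nc^{\delta})$ work and
$\Ot(c)$ depth, where $\Ot$ hides a polynomial in $\log N$ and
$1/\eps$ that depends on $\delta$. As a consequence, a set $A$ that
contains a constant fraction of a cluster of conductance $\phi$ can be
improved in $\Ot(\vol(A)/\phi^{\delta})$ work and $\Ot(1/\phi)$ depth.
The sequential algorithms of Orecchia and Zhu take $\Ot(\vol(A)/\phi)$
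or $\Ot(\vol(A)^{3/2})$ work. We also prove that, without
preprocessing, local algorithms for these two problems need depth
$\Omega(\min\{c,N\})$ and $\Omega(1/\phi)$ in the worst case when
$\eps<1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A local clustering algorithm looks for a set of low conductance near a
given seed, at a cost governed by the size of that set. The best-known
algorithms of this kind spread probability mass by a random
walk~\cite{ST13,ACL06}. Near a cluster of conductance $\phi$, they
guarantee a set of conductance roughly $\sqrt{\phi}$. A second family
of algorithms spreads mass by a flow. Given a reference set $A$ that
contains a constant fraction of the cluster, these algorithms return a
set of conductance $O(\phi)$. This task is called \emph{cut
improvement}. Andersen and Lang~\cite{AL08} solved it with maximum
flows on the whole graph, and Orecchia and Zhu~\cite{OZ14} and Veldt
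et al.~\cite{VGM16} gave local algorithms.

Shun et al.~\cite{SRFM16} argued that a single local computation
should be parallelized, since an analyst who explores a graph waits
for each answer before asking the next question. They gave
work-efficient parallel versions of four random-walk algorithms, and
named the local flow-based algorithms of~\cite{OZ14,VGM16} as the next
target. This raises two questions. How small can the depth of a local
flow computation be, and how much work does it take to reach that
depth?

Both questions concern the following \emph{local flow problem}. We are
given $N$ units of mass placed on a few vertices. Every edge can carry
$c$ units, and every vertex can absorb an amount equal to its degree.
We must spread the mass, or find a set that holds more mass than it
can absorb and send out. In cut improvement, $N$ is about $\vol(A)$
and $c$ is about $1/\phi$. The same problem appears in algorithms for
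edge connectivity~\cite{HRW17} and expander
decomposition~\cite{SW19}. The local algorithms of~\cite{OZ14} take
$\Ot(Nc)$ or $\Ot(N^{3/2})$ work and are sequential. Parallel versions
of push-relabel have depth a higher power of $c$~\cite{CMPS25}.
Approximate maximum flows can be computed in polylogarithmic
depth~\cite{AKL24}, but this requires reading the entire graph.

\emph{We show that on undirected, unweighted graphs the local flow
problem can be solved to within a factor of $1+\eps$ in $\Ot(c)$ depth
and $\Ot(Nc^{\delta})$ work, for any fixed $\delta>0$}
(Theorem~\ref{thm:main}). The algorithm is randomized, and $\Ot$ hides
a polynomial in $\log N$ and $1/\eps$. Neither bound depends on the
size of the graph. For $\eps<1/3$, a local algorithm without
preprocessing needs $\Omega(\min\{c,N\})$ depth and $\Omega(N)$ work
(Section~\ref{sec:lower}). Thus nearly optimal depth is possible
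together with work that is within $\Ot(c^\delta)$ of optimal.

We give two applications. The first is cut improvement. If $A$
contains a $\gamma$ fraction of a set whose boundary is at most $\phi$
times its volume, then we find a set for which this ratio is at most
$(1+\eps)\phi/\gamma$, in $\Ot(\vol(A)/(\gamma\phi^\delta))$ work and
$\Ot(1/\phi)$ depth (Corollary~\ref{cor:improve}). The second starts
from a single vertex. If the vertex lies in a set of volume $\nu$ with
$k\ge1$ boundary edges, then we find a set around it of volume
$O(\nu/\eps)$ with at most $(1+\eps)k$ boundary edges, in
$\Ot(\nu(\nu/k)^{\delta})$ work and $\Ot(\nu/k)$ depth
(Corollary~\ref{cor:localcut}).

The algorithm has two parts. The first finds a polylogarithmic
approximation. For about $c$ rounds it sends the mass to the frontier
of the explored region, and it explores the frontier vertices that
have received the most. The average of these flows is well spread. To
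make a round much cheaper than the explored region, we keep its flow
implicitly in a tree and only sample from it. The second part improves
the approximation to $1+\eps$ without losing locality. It builds a
sequence of nested sets with small boundaries, so that each coarse
flow is heavily congested only between two consecutive sets. The
congestion then disappears on averaging.

\section{Preliminaries}\label{sec:prelims}
\myparagraph{Graph Notation} The graph $G(V,E)$ is simple, undirected
and unweighted, with $n$ vertices, $m$ edges and no isolated vertices.
The degree $d(v)$ and the \defn{volume} $\vol(S)=\sum_{v\in S}d(v)$
always refer to $G$. The \defn{boundary} $\partial S$ is the set of
edges with exactly one endpoint in $S$, and the other endpoint is
called \defn{outer}. For $F\subseteq E$ we write $\partial_F
S=F\cap\partial S$. The \defn{conductance} of $S$ is $|\partial
S|/\min\{\vol(S),2m-\vol(S)\}$. We write $G-U$ for the set of edges
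with no endpoint in $U$.

\myparagraph{Local Flows} A \defn{demand} is a non-negative vector $g$
on $V$. We write $g(S)=\sum_{v\in S}g(v)$ and $|g|=g(V)$, and $g|_S$
is $g$ with the entries outside $S$ set to zero. A flow gives each
edge a direction and an amount. It \defn{$(\lambda,\tau)$-routes} $g$
if every edge carries at most $\lambda$ and
$g(v)+\inn(v)-\out(v)\le\tau d(v)$ for every $v$. Here $\inn(v)$ and
$\out(v)$ are the amounts entering and leaving $v$, and the left side
may be negative. By the max-flow min-cut theorem, $g$ is
$(\lambda,\tau)$-routable in an edge set $F$ if and only if
\begin{equation}\label{eq:mfmc}
g(S)\le\lambda|\partial_F S|+\tau\,\vol(S)\qquad\text{for all }S\subseteq V.
\end{equation}
In particular, the parameters add when demands are added, and
decreasing a demand keeps it routable. For the edge capacity $c$ of
the input, let
\[
\capa(S)=c|\partial S|+\vol(S),\qquad
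\capa_F(S)=c|\partial_F S|+\vol(S).
\]

\myparagraph{Parallel Model} We count \defn{work} (operations) and
\defn{depth} (parallel steps) on a shared-memory machine with
concurrent reads and writes and unit-cost arithmetic. The graph is
stored as read-only adjacency arrays under an arbitrary numbering of
the vertices, and it has not been preprocessed. Sparse vectors and
sets are kept in balanced search trees, on which a batch of operations
takes polylogarithmic depth and polylogarithmic work per element.

We fix a constant $\delta\in(0,1]$. The notation $\Ot$ hides a
polynomial in $1/\eps$ and in the logarithm of the local size
parameter ($N$ or $M$ below). This polynomial depends on $\delta$.
\emph{With high probability} means that the failure probability is at
most any desired constant power of the inverse of the size parameter.

\myparagraph{Parallel Primitives} Let $J$ be a graph with edge
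capacities, and let $\cut_J(S)$ be the capacity leaving $S$. Consider
a rooted tree $\T$ with non-negative edge capacities and at most two
children per node, whose leaves include the vertices of $J$. Let
$\cut_\T(S)$ be the least capacity of a set of tree edges that
separates $S$ from the other vertices of $J$. We call $\T$ a
\defn{tree sparsifier of quality $q$} if
$\cut_J(S)\le\cut_\T(S)\le q\,\cut_J(S)$ for all $S$.

We use two known results. Both concern an explicitly given connected
graph $J$ with $s$ edges and polynomially bounded capacities, and both
hold with high probability in $s$.

\begin{fact}[Agarwal et al.~\cite{AKL24}, building on~\cite{RST14}]\label{fact:tree}
A tree sparsifier of $J$ with quality and height $\log^{O(1)}s$ can be
computed in $s\log^{O(1)}s$ work and $\log^{O(1)}s$ depth.
\end{fact}

\begin{fact}[Sherman~\cite{She13}, parallelized in~\cite{AKL24}]\label{fact:flow}
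Given $\xi\in(0,1]$ and signed supplies $\sigma$ that sum to zero, one
can find either a set $S$ with $|\sigma(S)|>\cut_J(S)$, or a flow with
net outflow $\sigma(v)$ at each $v$ that exceeds no capacity by more
than a factor of $1+\xi$. The depth is $(\xi^{-1}\log s)^{O(1)}$, and
the work is $s$ times that.
\end{fact}

The tree of~\cite{AKL24} is presented there as a congestion
approximator. Applying that guarantee to a maximum flow from $S$ to
its complement gives the form above. For integer capacities, $J$ may
be disconnected and may be padded with extra vertices. To allow this,
add a path through all vertices with total capacity below $1/q$, where
$q$ is an integer bound on the quality, and round the tree capacities
down. We pad every instance of Fact~\ref{fact:flow} to size at least
$N$ with pendant vertices.

Fact~\ref{fact:flow} also turns a routable demand into an explicit
flow. Suppose that $g$ is $(\lambda,\tau)$-routable in a known edge
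set $F$ and that $|g|\le 2N$. Give the edges of $F$ capacity
$\lambda$. Join each vertex $v$ of $F$ or of the support of $g$ to a
new vertex of supply $-|g|$, by an edge of capacity $\min\{\tau
d(v),2N\}$. By~\eqref{eq:mfmc} no set can be returned, so we obtain a
flow in $F$ that $((1+\xi)\lambda,(1+\xi)\tau)$-routes $g$.

\section{Parallel Algorithms}\label{sec:alg}
Sections~\ref{sec:tree} and~\ref{sec:split} develop the coarse
algorithm, which we call \textsc{Split}. Sections~\ref{sec:close}
and~\ref{sec:confine} build two operations on sets from it.
Section~\ref{sec:main} combines them into the $(1+\eps)$-approximate
algorithm, and Section~\ref{sec:apps} gives the applications.

\subsection{Growing a Tree Sparsifier}\label{sec:tree}
The explored graph grows by one batch of edges per round, and we
cannot afford to sparsify all of it each time. We use the known scheme
of rebuilding only the part of a tree that the new edges touch, as in
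the incremental algorithms of Chen et al.~\cite{CGHPS20}. We need a
batched version that also maintains labels.

Each batch names a set of \defn{touched} vertices, which includes the
endpoints of its edges. Each vertex has an input value, which can
change only in a batch that touches it. Each tree node has a
\defn{label}, computed in constant time from the labels of its
children (or from its input value) and the capacity of its parent
edge.

\begin{lemma}\label{lem:tree}
Suppose that unit-capacity edges arrive in $T=O(M)$ batches of total
size $O(M)$. With high probability, we can maintain a labeled tree
sparsifier of the graph seen so far, with quality
$Q_0=\log^{O(1/\delta)}M$ and polylogarithmic height, in
$\Ot(MT^{\delta})$ total work and $\Ot(1)$ depth per batch.
\end{lemma}
\begin{proof}
We first show how to insert a set $F$ of edges into a tree $\T$. The
\emph{skeleton} consists of the root and the paths to it from the
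touched vertices already in $\T$. Let $J$ consist of the skeleton, the
edges $F$, and any new vertices. We replace $J$ by the tree sparsifier
that Fact~\ref{fact:tree} gives for it. Each skeleton node becomes a
leaf of that tree and keeps its children outside the skeleton. The
result is again a tree with at most two children per node, and its
height has grown by a polylogarithmic amount. The subtrees outside the
skeleton keep their labels and are shared with $\T$. The other labels
are computed bottom-up.

For any bipartition of the nodes of $\T\cup F$, the replacement
multiplies the contribution of $J$ by a factor between $1$ and the
quality $q$ of Fact~\ref{fact:tree}, and changes nothing else.
Minimizing over the sides of the nodes that are not graph vertices
shows that the quality grows by a factor of at most $q$.

Now let $L=\lceil1/\delta\rceil$ and $\kappa=\lceil(T+1)^{1/L}\rceil$,
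and let $\T_0$ be a single node. For $1\le t\le T$, let $t'$ be $t$
with its lowest non-zero base-$\kappa$ digit set to zero. We obtain
$\T_t$ by inserting batches $t'+1,\ldots,t$ into $\T_{t'}$ in one
step. Then $\T_t$ results from at most $L$ insertions, which gives the
quality and height. Each insertion records its new leaves and parent
pointers in its own table, so a lookup consults at most $L$ tables.

For each digit position, a given batch is inserted for fewer than
$\kappa$ values of $t$. The graphs $J$ therefore have total size
$\Ot(\kappa M)$. We pad each of them to size at least $M^{1/L}$, so
that its capacities are polynomially bounded and Fact~\ref{fact:tree}
holds with high probability in $M$. Since $T=O(M)$, the padding adds
only $TM^{1/L}=O(MT^{1/L})$ to the total size.
\end{proof}

\myparagraph{Maximum Flows in a Tree} Suppose that each leaf has a
supply and a sink capacity. The smaller of the two is \emph{matched}
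at the leaf. The \emph{surplus} $e(x)$ of a node $x$ is its supply
minus its sink capacity if $x$ is a leaf, and the sum of the surpluses
of its children otherwise. In both cases it is then clipped to
$[-u_x,u_x]$, where $u_x$ is the capacity of the parent edge ($0$ at
the root). If two children of $x$ have surpluses of opposite signs,
then the smaller absolute value is matched at $x$.

We send each matched amount up from the positive child and down into
the negative child. At the nodes along the way, it is divided among
the children in proportion to their unmatched surpluses. This is a
feasible flow. To see that it is maximum, let $A_x$ and $B_x$ be the
minimum cuts of the subtree of $x$ together with its parent edge, when
the parent is on the source side and on the sink side, respectively.
By induction, $B_x-A_x=e(x)$, and $\min\{A_x,B_x\}$ is the total
amount matched in the subtree.

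We label each node with its surplus and with the total matched in its
subtree. The value of the flow is then stored at the root. We can also
sample a sink in proportion to the flow that it receives, by one
descent from the root: choose a node in proportion to the amount
matched there, and follow that amount down. The entire flow, or a
minimum cut, can be written out in one top-down pass.

\subsection{Coarse Local Flow}\label{sec:split}
The procedure \textsc{Split} encloses part of a demand in a set with a
small boundary, and certifies that the rest is routable with a
polylogarithmic loss.

\begin{lemma}\label{lem:split}
For $M\ge2$ there is $Q=O(\log^{O(1/\delta)}M)$ with the following
property. Let $F=G-U$ for a stored set $U$, let $g$ be a demand
outside $U$, and let $0<\tau\le\lambda$. Suppose that $|g|/\tau$,
$\lambda/\tau$ and the number of non-zeros of $g$ are at most $M$.
With high probability, $\textsc{Split}(F,g,\lambda,\tau)$ returns a
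possibly empty set $P$ such that
\begin{enumerate}
\item[(a)] $\lambda|\partial_FP|\le g(P)$ and $\vol(P)=O(M\log M)$, and
\item[(b)] $g|_{V\setminus P}$ is $(Q\lambda,Q\tau)$-routable in the
edges of $F$ that the procedure has read.
\end{enumerate}
It reads $O(M\log M)$ edges, and takes $\Ot(M(\lambda/\tau)^\delta)$
work and $\Ot(\lambda/\tau)$ depth.
\end{lemma}
\begin{proof}
The procedure keeps a remaining demand $h$, initially $g$, and works
in passes. A pass first removes all entries with $h(v)\le\tau d(v)$,
which are $(0,\tau)$-routable. If nothing remains, the procedure ends.
Otherwise the pass removes at least half of the remaining mass, as
follows.

To \emph{explore} a vertex is to read its adjacency list. Let $K$ be
the set of edges of $F$ incident to vertices explored in this pass. We
keep a tree sparsifier of $K$ by Lemma~\ref{lem:tree}, and multiply
its capacities by $\lambda$. An explored vertex $v$ has supply $h(v)$
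and no sink capacity. An unexplored vertex has no supply and has sink
capacity $|h|$. We begin by exploring the support of $h$, which has
volume at most $M$. We then run $T=\lceil\lambda/\tau\rceil$ rounds.
In round $t$, let the maximum flow in the tree send supplies $h_t\le
h$ to sinks that receive $y_t$. These two vectors are not written out.
\begin{itemize}
\item If $|y_t|<|h|/2$, the pass ends with a cut.
\item Otherwise, we draw $\lceil M/T\rceil$ independent vertices from
$y_t/|y_t|$. We explore each vertex $v$ that has now been drawn at
least $d(v)$ times in this pass.
\end{itemize}
There are $O(M)$ draws in total, so the explored volume is $O(M)$.

\emph{Case 1: the pass ends with a cut.} Let $C$ be the set of graph
vertices on the source side of a minimum cut in the tree. The cut has
value below $|h|/2$, so all vertices of $C$ are explored and
$\partial_KC=\partial_FC$. Tree cuts dominate graph cuts, so
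$h(V\setminus C)+\lambda|\partial_FC|<|h|/2$. Hence
$h(C)>|h|/2>\lambda|\partial_FC|$. We add $C$ to $P$ and set $h$ to
zero on $C$.

\emph{Case 2: all $T$ rounds are completed.} Let $K$ now denote the
final edge set. For every round $t$ and every set $S$,
\begin{equation}\label{eq:round}
|h_t(S)-y_t(S)|\le Q_0\lambda|\partial_KS|.
\end{equation}
We claim that the average of the vectors $y_t$ is well spread. Fix a
vertex $v$. Let $X_i$ indicate that draw $i$ is $v$, and let $p_i$ be
the probability of this given the past. Since
$1-(1-1/e)p_i\le e^{-p_i/2}$, the process $\exp(\sum_i(p_i/2-X_i))$ is
a supermartingale. So with probability at least $1-e^{-a}$, we have
$\sum_ip_i\le2(\sum_iX_i+a)$ at all times. We take $a=O(\log M)$ and a
union bound over the $O(M)$ vertices, in their order of discovery.

As $|y_t|\le\tau M$, round $t$ contributes at least $y_t(v)/(\tau T)$
to $\sum_ip_i$. The rounds after which $v$ is still unexplored have
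$\sum_iX_i<d(v)$, so they send at most $2\tau T(d(v)+a)$ to $v$ in
total. The round in which $v$ is explored sends it at most $Q_0\lambda
d(v)$, by~\eqref{eq:round} with $S=\{v\}$. Later rounds send it
nothing. Therefore
\[
\frac1T\sum_{t=1}^Ty_t(v)\le Q_1\tau d(v),\qquad\text{where }Q_1=2+2a+Q_0 .
\]
Averaging~\eqref{eq:round} shows that $\frac1T\sum_th_t$ is
$(Q_0\lambda,Q_1\tau)$-routable in $K$. This demand is at most $h$ and
has mass at least $|h|/2$.

To obtain such a demand explicitly, we compute one more maximum flow
in the final tree. We use supplies $h$, sink capacities $Q_1\tau
d(v)$, and the multiplier $Q_0\lambda$ in place of $\lambda$. Tree
cuts dominate graph cuts, so the routed supplies $h'\le h$ satisfy
$|h'|\ge|h|/2$. They are $(Q_0^2\lambda,Q_1\tau)$-routable in $K$, and
we subtract them from $h$.

After $O(\log M)$ passes the mass is at most $\tau$, and the procedure
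ends. The portions of $g$ removed in Case 1 add up to at most $g|_P$,
and $\partial_FP$ is contained in the union of the sets
$\partial_FC$. This gives (a). The other $O(\log M)$ portions add up
to at least $g|_{V\setminus P}$, which gives (b). Each pass has
$T+1$ batches and $O(M)$ draws, so the work and depth follow from
Lemma~\ref{lem:tree}.
\end{proof}

\myparagraph{Parameters} For the rest of Section~\ref{sec:alg}, let
$1\le c\le N$ and $0<\eps<1$, and set
\[
\eta=\frac{\eps}{10},\qquad
M=\frac{80Q^{10}N}{\eta^4},\qquad
\lambda_0=\frac{\eta c}{Q^2},\qquad
\tau_0=\frac{\eta}{Q^2},\qquad
\Gamma=4Q^2c,\qquad
B=\frac{16Q^6N}{\eta^2c}.
\]
Here $Q$ is large enough for Lemma~\ref{lem:split} to hold with this
$M$, and is at least a large constant times $\log M$. Some $Q$ that is
polylogarithmic in $N/\eps$ meets both conditions, and then
$M=\Ot(N)$. Let $R$ be the set of all edges read during the whole
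computation. By Lemma~\ref{lem:split}, a call
$P=\textsc{Split}(E,g,\lambda_0,\tau_0)$ guarantees
\begin{equation}\label{eq:light}
|\partial P|\le\frac{Q^2|g|}{\eta c}
\qquad\text{and}\qquad
g(S\setminus P)\le\frac{\eta}{Q}\,\capa_R(S)\quad\text{for all }S.
\end{equation}
Thus the demand outside $P$ uses a negligible share of every cut.

\subsection{Closing a Set}\label{sec:close}
We will want mass that leaves a set $U$ to continue without using the
edges incident to $U$. This fails when some boundary edges lead into a
dead end. The procedure \textsc{Close} adds the dead ends to the set.
It resembles the trimming step in expander
decomposition~\cite{SW19}.

\begin{lemma}\label{lem:close}
Suppose that $c|\partial U|\le\tau_0M$. With high probability,
$\textsc{Close}(U)$ returns a set $U'\supseteq U$ with $|\partial
U'|\le|\partial U|$ and $\vol(U'\setminus U)=\Ot(N)$, such that the
following holds. The demand that places $c$ units at the outer
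endpoint of each edge of $\partial U'$ is $(Q^2c,\eta/2)$-routable in
the edges of $G-U$ read so far. The work is $\Ot(Nc^\delta+\vol(U))$
and the depth is $\Ot(c)$.
\end{lemma}
\begin{proof}
Let $F=G-U$, $W_0=U$ and $Z_0=\partial U$. While $Z_j$ is not empty,
let $g_j$ place $c$ units at the outer endpoint of each edge of $Z_j$,
and set
\[
P_j=\textsc{Split}(F,g_j,2c,\tau_0),\qquad
W_{j+1}=W_j\cup P_j,\qquad
Z_{j+1}=\partial W_{j+1}\setminus\partial W_j .
\]
We return the last set $W_j$ as $U'$.

Exactly $g_j(P_j)/c$ edges of $Z_j$ have their outer endpoint in
$P_j$, and these edges leave the boundary. Every new boundary edge
lies in $\partial_FP_j$, so $|Z_{j+1}|\le g_j(P_j)/(2c)$ by
Lemma~\ref{lem:split}(a). Hence the boundary never grows, and
$|Z_{j+1}|\le|Z_j|/2$. There are at most $1+\log_2M\le Q/2$
iterations.

Each edge of $\partial U'$ belongs to some $Z_j$, and its outer
endpoint is not in $P_j$. The demand in the statement is therefore at
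most $\sum_jg_j|_{V\setminus P_j}$. Each term is
$(2Qc,\eta/Q)$-routable by Lemma~\ref{lem:split}(b), which proves the
claim. The costs follow because $2c/\tau_0=\Ot(c)$.
\end{proof}

\subsection{Confining a Flow}\label{sec:confine}
A coarse flow may put $\Gamma\gg c$ units on many edges, and later
coarse flows should avoid these edges. We cannot simply add their
endpoints to $U$, because the boundary of $U$ could become too large
for \textsc{Close}. The procedure \textsc{Confine} shortens the flow
until its heavy edges can be covered by a set with a small boundary.

The idea is to view the flow as a collection of walks, and to drop the
mass of each walk evenly along it. We then apply \textsc{Split} to the
dropped mass. Some of the vertices are enclosed in a set with a small
boundary, and so they are covered. At the other vertices the dropped
mass can be carried away at negligible cost, even when it is dropped
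at twice the rate. This lets us halve the uncovered length of every
walk, and repeat.

\begin{lemma}\label{lem:confine}
Let $r$ be a demand with $|r|\le2N$ and $\Ot(N)$ non-zeros. Let $f$ be
a flow on $\Ot(N)$ edges of $R$ that $(\Gamma,2\eta)$-routes $r$. With
high probability, $\textsc{Confine}(r,f)$ returns a set $C$ with
$|\partial C|\le B$ and $\vol(C)=\Ot(N)$ such that
\begin{equation}\label{eq:confine}
r(S)\le\Gamma\,|\partial_HS|+4\eta\,\capa_R(S)\qquad\text{for all }S\subseteq V,
\end{equation}
where $H$ is the set of edges that carry flow and have an endpoint in
$C$. The work is $\Ot(Nc^\delta)$ and the depth is $\Ot(c)$.
\end{lemma}
\begin{proof}
If $r=0$ we return the empty set. Otherwise, let $E_0$ be the set of
edges that carry flow, directed along the flow, and let
$t(v)=\max\{r(v)+\inn(v),\out(v)\}$. A \emph{walk} at $v$ leaves along
an edge $e$ with probability $f_e/t(v)$, and stops with the remaining
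probability. Starting $r(v)$ units of mass at each $v$ defines a
measure on walks, of total mass $|r|$. By induction on the number of
steps, the mass that visits $v$, counted with multiplicity, is at most
$r(v)+\inn(v)\le t(v)$. It follows that
\begin{itemize}
\item[(i)] the mass traversing $e$, counted with multiplicity, is at
most $f_e\le\Gamma$, and
\item[(ii)] the mass stopping at $v$ is at most $t(v)-\out(v)\le2\eta d(v)$.
\end{itemize}

Let $\ell_0=2^p$ be the power of two in $[\Gamma/\eta,2\Gamma/\eta)$,
and let $\ell_j=\ell_0/2^j$. Note that $p\le Q$. We construct edge
sets $E_0\supseteq E_1\supseteq\cdots\supseteq E_p$. In \emph{stage}
$j=0,\ldots,p$, every walk that still has $\ell_j$ or more traversals
of edges of $E_j$ is truncated just before the $\ell_j$-th one. The
algorithm applies these rules only to sampled walks. For $j<p$, it
obtains $E_{j+1}$ in three steps.
\begin{enumerate}
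\item Sample $s=\lceil QN/(\eta c)\rceil$ new walks, and apply stages
$0,\ldots,j$ to them. Let $E_j'$ be the set of edges of $E_j$ that
they traverse. Then $|E'_j|\le s\ell_j$.
\item Let $g_j$ place $\Gamma/\ell_{j+1}$ units at the tail of each
edge of $E'_j$, and let $P_j=\textsc{Split}(E,g_j,\lambda_0,\tau_0)$.
\item Let $E_{j+1}$ be the set of edges of $E'_j$ whose tail is not in $P_j$.
\end{enumerate}
We return $C=P_0\cup\cdots\cup P_{p-1}$.

\emph{Size and cost.} Since $c\le N$, we have $s\le2QN/(\eta c)$ and
$|g_j|\le2s\Gamma\le16Q^3N/\eta$. Also $s\ell_0\le M$, so the calls
meet the conditions of Lemma~\ref{lem:split}. By~\eqref{eq:light},
$|\partial C|\le p\cdot16Q^5N/(\eta^2c)\le B$. After stage $0$ a walk
has fewer than $\ell_0=\Ot(c)$ steps, so simulating $s$ walks takes
$\Ot(N)$ work and $\Ot(c)$ depth. The remaining costs and the volume
bound come from Lemma~\ref{lem:split}.

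\emph{Edges outside $H$ are light.} Call a walk \emph{final} once all
stages have been applied to it. Suppose that after stage $j$ the walks
traversing an edge $e\in E_j$ have mass more than $\eta c$. Then
step~1 misses $e$ with probability at most $(1-\eta c/(2N))^s\le
e^{-Q/2}$. With high probability, no such edge is missed in any stage.
Now let $e\in E_0$ have its tail outside $C$. If $e\in E_p$, then no
final walk traverses it, because $\ell_p=1$. Otherwise $e\in
E_j\setminus E'_j$ for some $j$. In both cases the final walks that
traverse $e$ have mass at most $\eta c$.

\emph{Dropped mass is light.} Let $w_j$ place $\Gamma/\ell_j$ units at
the tail of each edge of $E_j$. Then $w_0(S)\le\eta\,\vol(S)$ by the
choice of $\ell_0$. For $j\ge1$ we have $w_j=g_{j-1}|_{V\setminus
P_{j-1}}$, so~\eqref{eq:light} gives
$w_j(S)\le(\eta/Q)\,\capa_R(S)$.

\emph{Proof of~\eqref{eq:confine}.} The final walks that start in $S$
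have mass $r(S)$, and each is of one of three kinds.
\begin{itemize}
\item It leaves $S$. By (i) and the bound on light edges, such walks
have mass at most $\Gamma|\partial_HS|+\eta c|\partial_RS|$.
\item It stays in $S$ and was never truncated. By (ii), such walks
have mass at most $2\eta\,\vol(S)$.
\item It stays in $S$ and was last truncated in stage $j$. Then the
original walk has at least $\ell_j$ traversals of edges of $E_j$ whose
tails lie in $S$. By (i), such walks have mass at most $w_j(S)$.
\end{itemize}
The total is at most $\Gamma|\partial_HS|+\eta
c|\partial_RS|+3\eta\,\vol(S)+p(\eta/Q)\,\capa_R(S)$, which
gives~\eqref{eq:confine}.
\end{proof}

\subsection{Local Flow}\label{sec:main}
The last ingredient routes a demand accurately inside a known set, and
lets mass exit through the boundary. We need the total exiting mass to
be $O(N)$. An undirected flow could violate this by drawing mass in
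through some boundary edges and sending it out through others. We
prevent it with the standard encoding of a directed edge as an
undirected edge plus a fixed amount of flow.

\begin{lemma}\label{lem:exit}
Let $b_0$ be a demand supported on $U$, with $|b_0|\le N$ and
$\capa(U)=\Ot(N)$. With high probability, in $\Ot(N)$ work and
$\Ot(1)$ depth, $\textsc{Exit}(U,b_0)$ returns either a set $S$ with
$b_0(S)>\capa(S)$, or a demand $r$ with $|r|\le2N$ such that
\begin{equation}\label{eq:exit}
b_0(S)\le(1+\eta)\,\capa_R(S)+r(S)\qquad\text{for all }S\subseteq V.
\end{equation}
The demand $r$ consists of at most $2c$ units for each edge of
$\partial U$, placed at its outer endpoint.
\end{lemma}
\begin{proof}
If $U$ is empty we return $r=0$. Otherwise, give each $v\in U$ one
\emph{outlet} of size $d(v)$, and one outlet of size $c$ for each
incident edge of $\partial U$. Build a graph on $U$ and a new vertex
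$z$. The edges inside $U$ have capacity $c$. An outlet of size $a$ at
$v$ becomes an edge from $v$ to $z$ of capacity $a/2$. The supply of
$v$ is $b_0(v)$ minus half the total size of its outlets, and $z$ has
the balancing supply. We apply Fact~\ref{fact:flow} with
$\xi=\min\{\eta,N/\capa(U)\}$, so that $1/\xi=\Ot(1)$.

Suppose that a set $S$ is returned. By taking the complement if
necessary, we may assume that $z\notin S$. Let $a(S)$ be the total
size of its outlets, and let $i(S)$ be the number of edges from $S$ to
$U\setminus S$. Then $|b_0(S)-a(S)/2|>c\,i(S)+a(S)/2$. As $b_0\ge0$,
this means that $b_0(S)>c\,i(S)+a(S)=\capa(S)$.

Suppose that a flow is returned. We add $a/2$ to the flow towards $z$
on each outlet of size $a$. The supplies on $U$ are now $b_0$, and
each outlet carries an amount in $[-\xi a/2,(1+\xi/2)a]$. The negative
amounts total at most $\xi\,\capa(U)/2\le N$ in absolute value, so the
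positive amounts total at most $2N$. Let $r$ consist of the positive
amounts on the edges of $\partial U$. We now have a flow in $R$ with
at most $(1+\eta)c$ on each edge. It leaves at most $(1+\eta)d(v)$ at
each $v\in U$ and at most $r(v)$ at each $v\notin U$. Summing over $S$
gives~\eqref{eq:exit}.
\end{proof}

\begin{figure}[t]
\begin{algorithmic}[1]
\Procedure{ParallelLocalFlow}{$G$, $b$, $c$, $\eps$}
\State $U_0=\textsc{Split}(E,b,\lambda_0,\tau_0)$ and $b_0=b|_{U_0}$
\For{$i=1$ to $k=\lceil4Q^2/\eta\rceil$}
\State $U'_i=\textsc{Close}(U_{i-1})$
\State run $\textsc{Exit}(U'_i,b_0)$; if it gives a set, \Return that set; otherwise it gives $r_i$
\State compute a flow $f_i$ in $G-U_{i-1}$ that $(\Gamma,2\eta)$-routes $r_i$ \Comment{Fact~\ref{fact:flow}}
\State $U_i=U'_i\cup\textsc{Confine}(r_i,f_i)$
\EndFor
\State \Return a flow in $R$ that $((1+\eps)c,1+\eps)$-routes $b$ \Comment{Fact~\ref{fact:flow}}
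\EndProcedure
\end{algorithmic}
\caption{Pseudocode for parallel local flow. Lines 6 and 8 use only
edges that have already been read.}\label{fig:main}
\end{figure}

Figure~\ref{fig:main} shows the full algorithm. Line 2 encloses all
but a negligible part of the input demand in a set with a small
boundary. Each iteration then adds one layer. It routes the enclosed
mass accurately to the current boundary (Line 5), continues it with a
coarse flow that avoids the earlier layers (Line 6), and adds the
heavily congested part of that flow to the set (Line 7).

\begin{theorem}\label{thm:main}
Fix $\delta>0$. Let $G$ be undirected and unweighted, let $c\ge1$ and
$0<\eps<1$, and let $b$ be a demand whose mass and number of non-zeros
are at most $N$, where $N\ge2$. With high probability, the parallel
local flow algorithm returns either
\begin{enumerate}
\item[(a)] a set $S$ with $b(S)>c|\partial S|+\vol(S)$, or
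\item[(b)] a flow that $((1+\eps)c,\,1+\eps)$-routes $b$.
\end{enumerate}
It takes $\Ot(N\min\{c,N\}^\delta)$ work and $\Ot(\min\{c,N\})$ depth.
\end{theorem}
\begin{proof}
If $c>N$, we replace $c$ by $N$. A set returned for this capacity has
an empty boundary, so either answer is also valid for the original
$c$. We may thus assume that $c\le N$.

\emph{The calls are valid.} By~\eqref{eq:light}, $|\partial U_0|\le
B$. Line 4 does not enlarge the boundary, and Line 7 adds at most $B$
edges to it. As $k\le5Q^2/\eta$, for every $i\le k$ we have
\[
c|\partial U'_i|\le c|\partial U_{i-1}|\le ckB\le 80Q^8N/\eta^3=\tau_0M .
\]
Each iteration adds $\Ot(N)$ volume, so $\capa(U'_i)=\Ot(N)$. Hence
Lemmas~\ref{lem:close} and~\ref{lem:exit} apply. The demand $r_i$ is
at most twice the demand in Lemma~\ref{lem:close}, so it is
$(2Q^2c,\eta)$-routable in the edges of $G-U_{i-1}$ read so far.
Fact~\ref{fact:flow} with $\xi=1$ then provides the flow on Line 6,
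and Lemma~\ref{lem:confine} applies.

\emph{The answer is correct.} A set returned on Line 5 satisfies (a),
because $b\ge b_0$. Suppose that the loop finishes, and let $H_i$ be
the edge set of Lemma~\ref{lem:confine} in iteration $i$. An edge of
$H_i$ has an endpoint in $U_i$ and none in $U_{i-1}$. So
$H_1,\ldots,H_k$ are \emph{disjoint} subsets of $R$.
By~\eqref{eq:confine} and~\eqref{eq:exit}, for every set $S$ and every
$i$,
\[
b_0(S)\le(1+5\eta)\,\capa_R(S)+\Gamma|\partial_{H_i}S| .
\]
We average over $i$. By disjointness, the last term averages to at
most $(\Gamma/k)|\partial_RS|\le\eta c|\partial_RS|$. Moreover,
$b(S\setminus U_0)\le\eta\,\capa_R(S)$ by~\eqref{eq:light}. Therefore
\[
b(S)\le(1+7\eta)\,\capa_R(S)\qquad\text{for all }S.
\]
By~\eqref{eq:mfmc}, $b$ is $((1+7\eta)c,1+7\eta)$-routable in $R$.
Since $(1+7\eta)(1+\eta)\le1+\eps$, Fact~\ref{fact:flow} with
$\xi=\eta$ provides the flow on Line 8.

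\emph{Work and depth.} There are $k=\Ot(1)$ iterations, and
$|R|=\Ot(N)$. Every line takes $\Ot(Nc^\delta)$ work and $\Ot(c)$
depth. A union bound over the calls completes the proof.
\end{proof}

\subsection{Cut Improvement and Local Cuts}\label{sec:apps}
Each application takes one call to the local flow algorithm. We choose
the demand so that the target set rules out outcome (b). For cut
improvement this is the reduction of~\cite{AL08,OZ14}.

\begin{corollary}\label{cor:improve}
Let $A\subseteq V$, $\gamma,\phi\in(0,1]$ and $0<\eps<1$ be given.
Suppose that some non-empty set $X$ has $|\partial X|\le\phi\,\vol(X)$
and $\vol(X\cap A)\ge\gamma\,\vol(X)$. With high probability, we can
find a set $S$ with
\[
|\partial S|\le(1+\eps)\frac{\phi}{\gamma}\,\vol(S\cap A)
\qquad\text{and}\qquad
\vol(S)<\frac{10}{\eps\gamma}\,\vol(S\cap A)
\]
in $\Ot(\vol(A)/(\gamma\phi^\delta))$ work and $\Ot(1/\phi)$ depth. If
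$10\,\vol(A)\le\eps\gamma m$, then $S$ has conductance at most
$(1+\eps)\phi/\gamma$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\zeta=\eps/10$, capacity
$c=(1-3\zeta)/(\zeta\phi)$, and demand $b(v)=d(v)/(\zeta\gamma)$ for
$v\in A$. Then
\[
(1+\zeta)\,\capa(X)\le\frac{(1+\zeta)(1-2\zeta)}{\zeta}\,\vol(X)<\frac{\vol(X)}{\zeta}\le b(X),
\]
so outcome (b) is impossible. The returned set satisfies $c|\partial
S|+\vol(S)<\vol(S\cap A)/(\zeta\gamma)$. Both inequalities follow,
since $1/(1-3\zeta)\le1+\eps$. Under the last assumption,
$\vol(S)\le m$.
\end{proof}

\begin{corollary}\label{cor:localcut}
Let a vertex $x$, numbers $1\le k\le\nu$ and $0<\eps<1$ be given.
Suppose that $x$ lies in a set $X$ with $\vol(X)\le\nu$ and $|\partial
X|\le k$. With high probability, we can find a set $S$ containing $x$
with $|\partial S|<(1+\eps)k$ and $\vol(S)<8\nu/\eps$, in
$\Ot(\nu(\nu/k)^\delta)$ work and $\Ot(\nu/k)$ depth.
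\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\zeta=\eps/4$, capacity
$c=\nu/(\zeta k)$, and $(1+\eps)ck$ units of mass on $x$. Since
$(1+\zeta)\,\capa(X)\le(1+\zeta)^2ck<(1+\eps)ck$, a set $S$ is
returned. It contains $x$ and satisfies $c|\partial
S|+\vol(S)<(1+\eps)ck\le8\nu/\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\myparagraph{Work} Place $2\Delta$ units of mass on the center of a
star with $\Delta$ leaves. No set is overloaded, so a flow must be
returned. For $\eps\le1/3$ it uses at least $\Delta/2$ edges. The
local flow problem therefore needs $\Omega(N)$ work.

\myparagraph{Depth} The depth bounds come from a pointer-chasing
argument. A \defn{probe} of a vertex returns the numbers of its
neighbors. A computation with work $W$ and depth $D$ learns about the
graph through at most $W$ probes in at most $D$ rounds.

\begin{lemma}\label{lem:chase}
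Number the vertices of a path $v_1,\ldots,v_n$ uniformly at random,
and let $a\ge1$. An algorithm is told the numbers of a fixed set of at
most $n/4$ vertices, none of them among $v_1,\ldots,v_a$. Suppose that
it uses $W\le n/(16a)$ work and, with probability at least $1/2$,
lists a set that contains $v_1$. Then its depth is at least $a$.
\end{lemma}
\begin{proof}
Treat the output as one more round of probes. Call a probe a
\emph{guess} if its number was unknown at the start of its round. At
most $n/4+3W\le n/2$ numbers are ever known. Given their positions, an
unknown number is equally likely to be at any other position. So a
guess hits $\{v_1,\ldots,v_a\}$ with probability at most $2a/n$, and
with probability at least $7/8$ no guess does. In that case round $j$
probes only vertices $v_i$ with $i\ge a+2-j$, and reaching $v_1$ takes
at least $a+1$ rounds.
\end{proof}

\begin{theorem}\label{thm:lower}
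Let $0<\eps<1/3$. Consider randomized algorithms that use no
preprocessing and succeed with probability at least $1/2$, and let $n$
be sufficiently large.
\begin{enumerate}
\item[(a)] For $c\ge10$ and $N\ge2c$, solving the problem of
Theorem~\ref{thm:main} with at most $n/(4c)$ work requires depth at
least $\lfloor c/5\rfloor$.
\item[(b)] For $\phi=1/(4a-1)$ with $a$ a positive integer, solving
the problem of Corollary~\ref{cor:improve} with at most $n/(16a)$ work
requires depth at least $a>1/(4\phi)$, even when $\gamma\ge1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $a=\lfloor c/5\rfloor$ and put $2c$ units on $v_{a+1}$.
The set $X=\{v_1,\ldots,v_{a+1}\}$ has $\capa(X)=c+2a+1\le3c/2$, so no
flow can be returned. An overloaded set contains $v_{a+1}$, has at
most one boundary edge, and has volume below $2c$. For large $n$ it
must be a prefix of the path, and so it contains $v_1$.

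For (b), let $A=\{v_{a+1},\ldots,v_{2a}\}$, $X=\{v_1,\ldots,v_{2a}\}$
and $\gamma=2a/(4a-1)$. Then $\phi/\gamma=1/\vol(A)$. A valid output
meets $A$, has at most one boundary edge, and has volume at most
$40a/\eps$. For large $n$ it is again a prefix. In both cases
Lemma~\ref{lem:chase} applies.
\end{proof}

For $20\le N<2c$ the bound is $\Omega(N)$. Delete the edge between
$v_{a+1}$ and $v_{a+2}$, where $a=\lfloor N/5\rfloor$, and put $N$
units on $v_{a+1}$ if $N\le c$, or $c$ units otherwise with $a=\lfloor
c/5\rfloor$. The only overloaded sets then contain the whole component
$\{v_1,\ldots,v_{a+1}\}$, no flow can be returned, and the proof of
Lemma~\ref{lem:chase} is unchanged. Since $n$ can be taken arbitrarily
large, these bounds apply to every algorithm whose work grows at most
polylogarithmically with the size of the graph.

\section{Other Related Work}\label{sec:related}
Local versions of push-relabel were developed by Henzinger et
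al.~\cite{HRW17}, and applied to clustering by Wang et
al.~\cite{WFHMR17} and to expander pruning by Saranurak and
Wang~\cite{SW19}. Li and Saranurak~\cite{LS25} give a local version of
Sherman's algorithm. The work of these methods per unit of mass grows
at least linearly with $c$. Chen et al.~\cite{CMPS25} parallelize
push-relabel for expander decomposition, and their cut-or-match
routine takes $\Ot(m/\phi^2)$ work and $\Ot(1/\phi^4)$ depth.

Forster et al.~\cite{FNSYY20} solve the problem of
Corollary~\ref{cor:localcut} sequentially in $O(\nu k/\eps)$ time, and
their algorithm also handles directed graphs. Jiang and
Yun~\cite{JY25} find small local vertex cuts in parallel, with depth
polynomial in the cut size and $\log n$. They use data structures
built on the whole graph, a setting that Theorem~\ref{thm:lower} does
not cover.

For PageRank with teleportation parameter $\alpha$, Cui et
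al.~\cite{CWY26} repeatedly solve a linear system on a growing set,
and show that $\Ot(1/\sqrt\alpha)$ expansions suffice. Li et
al.~\cite{LXYZ26} obtain almost-linear sequential work independent of
$\alpha$, assuming idealized linear solves. The rounds of
\textsc{Split} follow the same pattern of solving on the explored set
and then expanding it, although the analyses in those papers rely on
linearity and do not apply to capacitated flows. Kapralov et
al.~\cite{KLNT21} parallelize random-walk clustering in the massively
parallel computation model.

\section{Conclusion}\label{sec:conclusion}
On undirected, unweighted graphs, approximate local flow can be
computed in depth $\Ot(c)$ and cut improvement in depth $\Ot(1/\phi)$.
These bounds are optimal up to the hidden factors for local algorithms
without preprocessing. They are achieved with work that exceeds the
local size by only those factors and an arbitrarily small fixed power
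of $c$ or $1/\phi$.

The factor $c^\delta$ comes only from Lemma~\ref{lem:tree}. A tree
sparsifier with polylogarithmic quality, height and update cost would
make the work nearly linear. The hidden factors in our bounds are
large, and we have not implemented the algorithm. It would be
interesting to find a practical version, and to extend the result to
weighted graphs.

\end{document}
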